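\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\calP}{\mathcal P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\Dc}{\Delta_{\mathrm c}}
\newcommand{\Xc}{X_{\mathrm c}}
\newcommand{\Uc}{U_{\mathrm c}}

\title{A Short Regret Proof for Online Switching Control\\ via One-Step Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of a theorem of Nakamura, Ito, and Ishii: for
nonlinear systems with full-information feedback, Hedge with lazy sampling and a
dwell-time filter has expected regret $O(\sqrt{T\log N})$ against $N$ controllers
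over $T$ steps. We compare the applied controller with the sample that Hedge draws
one step later. The learning error and the delay of the filter then become a single
term, and the theorem follows by taking the expectation of one deterministic
inequality. The proof is self-contained and does not use the Hedge regret theorem,
Hoeffding's lemma, or Pinsker's inequality. It treats the same algorithm under the
same assumptions, with no loss in the constants.
\end{abstract}

\section{Introduction}

In this paper, we revisit the regret analysis of online switching control, in which a
learner applies one of $N$ feedback controllers at each of $T$ steps and competes with
the best fixed one. Each switch causes a transient, and rapid switching can destroy
stability. The classical remedy is a minimum dwell time \citep{morse,liberzon}.

With bandit feedback, \citet{li} obtained regret $\widetilde O(T^{2/3}N^{1/3})$. With
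full information, one can simulate every candidate and run an experts algorithm that
rarely switches \citep{kalai,geulen}. This approach was used for Markov decision
processes by \citet{abbasi} and \citet{emek}, and \citet{xu} developed a related
reduction for linear systems. Recently, \citet[Theorem~8]{nii} proved an
$O(\sqrt{T\log N})$ bound for nonlinear systems by combining Hedge, lazy sampling, and
a dwell-time filter. Their proof, the only one we know of, splits the regret into
three terms. Transients are summed between applied switches, the delay of the filter
is counted over sliding windows, and the learning term is bounded by the Hedge regret
theorem. The switching probability is estimated through the Kullback--Leibler
divergence, using Hoeffding's lemma and Pinsker's inequality.

In contrast, we compare the controller applied at time $t$ directly with the Hedge
sample for time $t+1$. That sample has already seen the cost at time $t$, so its
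regret is at most $(\log N)/\eta$ by Jensen's inequality, where $\eta$ is the learning
rate. Between two applied switches, it differs from the applied controller at most
$\tau$ times, where $\tau$ is the dwell time. One pass over these intervals therefore
gives the state bound, the transient cost, the filter cost, and the learning error.
For the switching probability, the inequality $y(1-y)\le1/4$ suffices.

The lookahead is the be-the-leader idea of \citet{kalai}. It has been used to bound
the regret of perturbed-leader methods by their number of switches
\citep{devroye,altschuler}, and it underlies stability analyses such as that of
\citet{abernethy}. Our contribution is to merge it with the dwell-time filter. The
algorithm and the elementary estimates that define the constants $\Dc$, $X$, and
$\alpha$ are those of \citet{nii}. We prove these estimates again, so no result of that
paper is assumed.

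\textbf{Organization:}
Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the setting and the
algorithm and state two auxiliary results. Section~\ref{sec:regret} proves the theorem,
and Section~\ref{sec:conclusion} concludes.

\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and $(y)_+:=\max\{y,0\}$. For a
probability vector $p$ and an index set $A$, let $p(A):=\sum_{i\in A}p_i$. The symbol
$\widetilde O$ suppresses logarithmic factors.

\section{Problem Formulation}\label{sec:problem}

We work in the setting of \citet{nii}. From a given $x_0$, the state evolves as
\[
  x_{t+1}=f(x_t,u_t,w_t),\qquad x_t\in\bbR^n,\quad u_t\in\bbR^m,\quad w_t\in\bbR^r .
\]
The candidates are maps $\pi_i:\bbR^n\to\bbR^m$ with $i\in\calP:=\{1,\dots,N\}$. At time
$t$, the learner observes $x_t$, picks $I_t\in\calP$, applies $u_t=\pi_{I_t}(x_t)$, and
then sees the whole cost function $c_t:\bbR^n\times\bbR^m\to\bbR$. Using $\pi_i$
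throughout would produce the counterfactual states and costs
\[
  x_0^{(i)}=x_0,\qquad
  x_{t+1}^{(i)}=f\bigl(x_t^{(i)},\pi_i(x_t^{(i)}),w_t\bigr),\qquad
  c_t^{(i)}:=c_t\bigl(x_t^{(i)},\pi_i(x_t^{(i)})\bigr).
\]
The expected regret over a horizon $T\ge1$ is
\[
  R_T:=\bbE\Biggl[\sum_{t=0}^{T-1}c_t(x_t,u_t)\Biggr]
       -\min_{i\in\calP}\sum_{t=0}^{T-1}c_t^{(i)} .
\]

\begin{assumption}[Oblivious adversary]\label{as:oblivious}
The disturbances $w_t$ and the costs $c_t$ are fixed in advance and do not depend on
the learner's random choices.
\end{assumption}

\begin{assumption}[Disturbances]\label{as:dist}
For some $W\ge0$, we have $\|w_t\|\le W$ at all times.
\end{assumption}

\begin{assumption}[Cost functions]\label{as:cost}
For some $L_{c1},L_{c2}\ge0$ and all $t,x,x',u,u'$,
\begin{multline*}
  |c_t(x,u)-c_t(x',u')|\\
  \le\bigl[L_{c1}\{\max(\|x\|,\|x'\|)+\max(\|u\|,\|u'\|)\}+L_{c2}\bigr]
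  \bigl(\|x-x'\|+\|u-u'\|\bigr).
\end{multline*}
\end{assumption}

\begin{assumption}[Candidate controllers]\label{as:ctrl}
There are $\kappa,\kappa_\delta\ge1$, $\rho,\rho_\delta\in(0,1)$, $\beta\ge0$, and
$L_\pi,\bar\pi_0>0$ such that the following holds for every $i\in\calP$. The map
$\pi_i$ is $L_\pi$-Lipschitz and $\|\pi_i(0)\|\le\bar\pi_0$. Any two closed-loop
trajectories $\xi_t,\xi'_t$ under $\pi_i$, driven by a common disturbance sequence
bounded by $W$, satisfy for all $t\ge0$
\begin{align}
  \|\xi_t\|&\le\kappa\rho^t\|\xi_0\|+\beta W,\label{eq:iss}\\
  \|\xi_t-\xi'_t\|&\le\kappa_\delta\rho_\delta^t\|\xi_0-\xi'_0\|.\label{eq:inc}
\end{align}
\end{assumption}

Since $f$ is time-invariant, \eqref{eq:iss} and \eqref{eq:inc} may be applied from any
starting time.

\begin{assumption}[Replayability]\label{as:replay}
The learner knows maps $\psi$ and $F$ such that, for all $x,\tilde x,u,\tilde u,w$,
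\[
  F\bigl(\tilde x,\tilde u,\psi(x,u,f(x,u,w))\bigr)=f(\tilde x,\tilde u,w).
\]
\end{assumption}

\section{Algorithm Design}\label{sec:algorithm}

This section describes the three parts of Algorithm~2 of \citet{nii}. Its parameters
are a learning rate $\eta>0$ and a dwell time of $\tau\in\{1,2,\dots\}$ steps.

\subsection{Reduction to the Experts Problem}

By Assumption~\ref{as:replay}, the learner can compute
$x_{t+1}^{(i)}=F(x_t^{(i)},\pi_i(x_t^{(i)}),\psi(x_t,u_t,x_{t+1}))$. At time $t$, it can
therefore form the Hedge distribution \citep{freund}
\begin{equation}\label{eq:hedge}
  p_{t,i}:=\frac1{Z_t}\exp\Bigl(-\eta\sum_{s=0}^{t-1}c_s^{(i)}\Bigr),\qquad
  Z_t:=\sum_{j\in\calP}\exp\Bigl(-\eta\sum_{s=0}^{t-1}c_s^{(j)}\Bigr).
\end{equation}
By Assumption~\ref{as:oblivious}, $c_t^{(i)}$ and $p_t$ are deterministic. Define
\begin{gather*}
  \Xc:=\kappa\|x_0\|+\beta W,\qquad \Uc:=L_\pi\Xc+\bar\pi_0,\\
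  \Lambda(D):=L_{c1}\{(1+L_\pi)D+\bar\pi_0\}+L_{c2},\qquad
  \Dc:=2\Lambda(\Xc)(\Xc+\Uc).
\end{gather*}
The next lemma is a direct substitution into the assumptions; see
Appendix~\ref{app:cost}.

\begin{lemma}\label{lem:cost}
Under Assumptions~\ref{as:dist}--\ref{as:ctrl}, we have $\|x_t^{(i)}\|\le\Xc$ and
$|c_t^{(i)}-c_t^{(j)}|\le\Dc$ for all $t,i,j$. Moreover, $x\mapsto c_t(x,\pi_i(x))$ is
$(1+L_\pi)\Lambda(D)$-Lipschitz on each ball $\|x\|\le D$.
\end{lemma}

\subsection{Lazy Sampling}

Tentative selections $J_t$ are generated by maximal coupling \citep{sherman}. Draw
$J_0\sim p_0$. Given $J_t=i$, keep $J_{t+1}=i$ with probability
$\min\{1,p_{t+1,i}/p_{t,i}\}$. Otherwise redraw, choosing $J_{t+1}=j$ with probability
proportional to $(p_{t+1,j}-p_{t,j})_+$.

For the analysis only, we run this rule one extra step to obtain $J_T$, and we set
\[
  S:=\#\{t\in\{0,\dots,T-1\}:J_{t+1}\ne J_t\}.
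\]
The following proposition, proved in Appendix~\ref{app:lazy}, contains all the
probability that we need.

\begin{proposition}[Lazy sampling with lookahead]\label{prop:lazy}
Under Assumptions~\ref{as:oblivious}--\ref{as:ctrl},
\[
  \bbE[S]\le\frac{\eta T\Dc}{4},\qquad
  \bbE\Biggl[\sum_{t=0}^{T-1}c_t^{(J_{t+1})}\Biggr]
  \le\min_{i\in\calP}\sum_{t=0}^{T-1}c_t^{(i)}+\frac{\log N}{\eta}.
\]
\end{proposition}

\subsection{Dwell-Time Filter}

Set $I_0=J_0$. For $t\ge1$, let $t_{\mathrm{last}}$ be the largest $s\in\{1,\dots,t-1\}$
with $I_s\ne I_{s-1}$, or $0$ if there is none. The applied selection is
\begin{equation}\label{eq:filter}
  I_t=\begin{cases}
    I_{t-1}&\text{if } t-t_{\mathrm{last}}<\tau,\\
    J_t&\text{if } t-t_{\mathrm{last}}\ge\tau.
  \end{cases}
\end{equation}

\section{Regret Guarantee}\label{sec:regret}

We now prove the main result. Theorem~8 of \citet{nii} is the bound \eqref{eq:main}
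with $\tau\Dc$ replaced by $(\tau+\frac12)\Dc$ and with the same $\Dc$, $X$, and
$\alpha$, so it follows at once.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:oblivious}--\ref{as:replay} hold, let $\eta>0$, and let
$\tau>\frac{\log\kappa}{\log(1/\rho)}$, that is, $\kappa\rho^\tau<1$. Put
\[
  B:=\|x_0\|+\frac{\beta W}{1-\kappa\rho^\tau},\qquad
  X:=\kappa B+\beta W,\qquad
  \alpha:=\frac{(1+L_\pi)\Lambda(X)\,\kappa_\delta\,(X+\Xc)}{1-\rho_\delta}.
\]
Then the algorithm of Section~\ref{sec:algorithm} keeps $\|x_t\|\le X$ for
$0\le t\le T$, and
\begin{equation}\label{eq:main}
  R_T\le\frac{\log N}{\eta}+\frac{\eta T\Dc}{4}\,(\alpha+\tau\Dc).
\end{equation}
In particular, $\eta=\Theta(\sqrt{T^{-1}\log N})$ gives $R_T=O(\sqrt{T\log N})$.
\end{theorem}

\begin{proof}
We show that every sequence $J_0,\dots,J_T$ in $\calP$ satisfies
\begin{equation}\label{eq:path}
  \sum_{t=0}^{T-1}c_t(x_t,u_t)\le\sum_{t=0}^{T-1}c_t^{(J_{t+1})}+(\alpha+\tau\Dc)\,S .
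\end{equation}
Taking expectations and applying Proposition~\ref{prop:lazy} then gives
\eqref{eq:main}.

Cut $\{0,\dots,T-1\}$ into \emph{segments}, the maximal intervals on which $I_t$ is
constant. Consider a segment $\{a,\dots,b-1\}$ on which $I_t=i$. Let $S_a$ count the
times $t$ in it with $J_{t+1}\ne J_t$, so that the numbers $S_a$ add up to $S$. The
filter \eqref{eq:filter} copies $J_t$ at time $0$, at each switch, and whenever $\tau$
steps have passed since $t_{\mathrm{last}}$, and it cannot switch sooner. Hence:
\begin{enumerate}
  \item[(i)] $J_t=i$ for $t=a$ and for $a+\tau\le t<b$;
  \item[(ii)] if $b<T$, then $b-a\ge\tau$ and $J_b\ne i$; in particular, $S_a\ge1$.
\end{enumerate}

\emph{State.} Suppose that $\|x_a\|\le B$, which is true for $a=0$. By \eqref{eq:iss},
$\|x_t\|\le\kappa\rho^{t-a}B+\beta W\le X$ for $a\le t\le b$. If $b<T$, then (ii) gives
$\|x_b\|\le\kappa\rho^\tau B+\beta W\le B$. By induction over the segments,
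$\|x_t\|\le X$ for all $t\le T$.

\emph{Transient.} On the segment, $x_t$ and $x_t^{(i)}$ follow the same closed loop and
lie in the ball of radius $X\ge\Xc$. By Lemma~\ref{lem:cost} and \eqref{eq:inc},
\begin{equation}\label{eq:transient}
  \sum_{t=a}^{b-1}\bigl(c_t(x_t,u_t)-c_t^{(i)}\bigr)
  \le\frac{(1+L_\pi)\Lambda(X)\kappa_\delta}{1-\rho_\delta}\,\|x_a-x_a^{(i)}\|
  \le\begin{cases}0&\text{if }a=0,\\ \alpha&\text{if }a>0.\end{cases}
\end{equation}

\emph{Lookahead.} By (i), the only members of $J_{a+1},\dots,J_b$ that can differ from
$i$ are the first $\tau-1$ and the last. None of them differs if $S_a=0$. Thus at most
$\tau S_a$ differ, and Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:lookahead}
  \sum_{t=a}^{b-1}\bigl(c_t^{(i)}-c_t^{(J_{t+1})}\bigr)\le\tau\Dc S_a .
\end{equation}

By (ii), every segment but the last has $S_a\ge1$. There are thus at most $S+1$
segments, and at most $S$ of them have $a>0$. Adding \eqref{eq:transient} and
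\eqref{eq:lookahead} over all segments proves \eqref{eq:path}.
\end{proof}

Of the $\tau$ disagreements counted in \eqref{eq:lookahead}, $\tau-1$ come from the
filter and one comes from the lookahead. That one extra disagreement replaces the
separate analysis of the regret of Hedge. Appendix~\ref{app:discussion} comments on the
constant.

\section{Conclusion}\label{sec:conclusion}

We derived the regret bound of \citet{nii} from the pathwise inequality
\eqref{eq:path}: relative to the sampler that looks one step ahead, each tentative
switch costs at most $\alpha+\tau\Dc$. Since \eqref{eq:path} holds for every tentative
sequence, it can also be combined with other experts algorithms that switch rarely.

\appendix

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

The bound $\|x_t^{(i)}\|\le\Xc$ follows from \eqref{eq:iss}. On the ball of radius $D$,
every controller has output norm at most $L_\pi D+\bar\pi_0$. For $x,x'$ in this ball,
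Assumption~\ref{as:cost} therefore gives
\[
  |c_t(x,\pi_i(x))-c_t(x',\pi_j(x'))|
  \le\Lambda(D)\bigl(\|x-x'\|+\|\pi_i(x)-\pi_j(x')\|\bigr).
\]
For $D=\Xc$, the right-hand side is at most $\Lambda(\Xc)(2\Xc+2\Uc)=\Dc$. For $i=j$, it
is at most $(1+L_\pi)\Lambda(D)\|x-x'\|$. \qed

\section{Proof of Proposition~\ref{prop:lazy}}\label{app:lazy}

Write $p=p_t$ and $q=p_{t+1}$. Both have positive entries, and \eqref{eq:hedge} gives
\begin{equation}\label{eq:update}
  q_i=\frac{Z_t}{Z_{t+1}}\,p_i\,e^{-\eta c_t^{(i)}} .
\end{equation}

\emph{Marginals.} Suppose that $J_t\sim p$. The probability that $J_t=i$ and is kept is
$\min\{p_i,q_i\}=q_i-(q_i-p_i)_+$. So a redraw has probability $d:=\sum_i(q_i-p_i)_+$,
and a redraw that returns $i$ has probability $(q_i-p_i)_+$. Thus $J_{t+1}\sim q$ and
$\bbP[J_{t+1}\ne J_t]\le d$. By induction, this holds for every $t<T$.

\emph{Switches.} If $d>0$, then $A:=\{i:q_i>p_i\}$ is a nonempty proper subset of
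$\calP$, and $d=q(A)-p(A)$. By \eqref{eq:update} and Lemma~\ref{lem:cost}, any two ratios
$q_i/p_i$ are within a factor $e^{\eta\Dc}$ of each other. The same is then true of
their weighted averages $q(A)/p(A)$ and $(1-q(A))/(1-p(A))$. Hence
\begin{equation}\label{eq:odds}
  \eta\Dc\ge\log\frac{q(A)}{p(A)}-\log\frac{1-q(A)}{1-p(A)}
  =\int_{p(A)}^{q(A)}\frac{\mathrm dy}{y(1-y)}\ge4d .
\end{equation}
Summing over $t$ gives $\bbE[S]\le\eta T\Dc/4$.\footnote{The estimate $d\le\eta\Dc/4$
itself is known. It appears in \citet{nii} and \citet{xu}, and it is a weak form of the
comparison between total variation and Hilbert's projective metric
\citep{reeb,cohen}.}

\emph{Lookahead cost.} By Jensen's inequality and \eqref{eq:update},
\[
  \eta\,\bbE\bigl[c_t^{(J_{t+1})}\bigr]
  \le\log\sum_iq_i\,e^{\eta c_t^{(i)}}=\log Z_t-\log Z_{t+1}.
\]
Sum over $t$, and use $Z_0=N$ and $-\log Z_T\le\eta\min_i\sum_{t<T}c_t^{(i)}$. \qed

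\section{Discussion}\label{app:discussion}

This appendix is not needed for Theorem~\ref{thm:main}. The gain from $\tau+\frac12$ to
$\tau$ in \eqref{eq:main} is incidental. Combining our segment count with the usual
Hedge bound gives $\lceil\tau\rceil-\frac12$. This also covers a non-integer threshold
$\tau\ge1$ in \eqref{eq:filter}, since $\lceil\tau\rceil-\frac12<\tau+\frac12$.

Indeed, (i), (ii), the state bound, and \eqref{eq:transient} hold for real $\tau\ge1$. By
(i), a segment contains at most $(\lceil\tau\rceil-1)S_a$ times with $J_t\ne i$. So
\eqref{eq:path} holds with $J_t$ in place of $J_{t+1}$ and $(\lceil\tau\rceil-1)\Dc$ in
place of $\tau\Dc$.

To recover the Hedge bound, define distributions
$q_i^\theta\propto p_{t,i}e^{-\theta\eta c_t^{(i)}}$ for $\theta\in[0,1]$. Applying
\eqref{eq:odds} with rate $\theta\eta$ gives
\[
  \sum_i(p_{t,i}-q_i^\theta)\,c_t^{(i)}\le\Dc\sum_i(q_i^\theta-p_{t,i})_+
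  \le\frac{\theta\eta\Dc^2}{4}.
\]
The $\theta$-derivative of $-\log\sum_ip_{t,i}e^{-\theta\eta c_t^{(i)}}$ is
$\eta\sum_iq_i^\theta c_t^{(i)}$, so integration over $\theta$ yields
\[
  \bbE\bigl[c_t^{(J_t)}\bigr]\le\frac1\eta\log\frac{Z_t}{Z_{t+1}}+\frac{\eta\Dc^2}{8}.
\]
Summing over $t$ as before, we obtain
\[
  R_T\le\frac{\log N}{\eta}
  +\frac{\eta T\Dc}{4}\Bigl\{\alpha+\Bigl(\lceil\tau\rceil-\frac12\Bigr)\Dc\Bigr\}.
\]

\end{document}
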